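\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\params}{\mathcal{P}}
\newcommand{\train}{\mathcal{P}_{\mathrm{train}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A short proof of the weak greedy property for a class of parametrized optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Kleikamp, Lazar and Molinari proved that a residual-driven selection of final time adjoints from a sufficiently fine training set is a weak greedy algorithm and meets a prescribed tolerance on the whole parameter set. Their setting is linear-quadratic control in Hilbert spaces, with bounded operators, Lipschitz dependence on a parameter from a compact set, and a positive-semidefinite product of terminal weight and Gramian. We give a shorter, self-contained proof under the same assumptions and with the same constants. The Lax--Milgram lemma and the expansion of a square replace the variational derivation of the optimality system, and both assertions then follow from a single estimate. This estimate also shows that the tolerance is met by the reduced solution stored at the nearest training parameter. A scalar example shows that the constants cannot be improved in general.
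\end{abstract}

\section{Introduction}

This note deals with linear control systems whose operators and data depend on a parameter. For each parameter, one looks for the control that best balances its own energy against the distance of the final state from a target. That control is encoded in one vector, the value of the adjoint state at the final time. When many parameters have to be treated, it is therefore useful to know a small space that approximates all of these vectors.

Lazar and Zuazua~\cite{LZ} built such spaces by greedy sampling for controllability problems. Kleikamp, Lazar and Molinari~\cite{KLM} carried the method over to quadratic objective functionals. Their main result~\cite[Theorem~5]{KLM} holds for bounded operators under the compactness, Lipschitz and positivity assumptions recalled in Section~\ref{subsec:setting}. It says that maximizing a residual over a sufficiently fine training set is a weak greedy algorithm with an explicit constant, and that the final space has the prescribed accuracy for every parameter. The weak greedy property gives access to the convergence rates of~\cite{BCDDPW,DPW}. The framework has since been used for time-varying systems~\cite{KR} and nonlinear surrogates~\cite{KLMu}, but we are not aware of a different proof of this theorem.

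The original proof derives the optimality system by the calculus of variations, eliminates the state, establishes two error estimators, and then proves the two assertions in turn. We start instead from the linear equation that the algorithm solves. Its operator is coercive, so the Lax--Milgram lemma provides a solution together with the residual bound, and expanding a square shows that this solution yields the optimal control. We then compare the exact adjoint at any parameter directly with the reduced adjoint at a neighboring training parameter. The weak greedy property and the final accuracy are two cases of the resulting inequality.

The tools are classical, and our contribution is the shorter route. Recovering a control from an equation for the final adjoint datum is the idea of the Hilbert uniqueness method~\cite{Lions} and its penalized form~\cite{Boyer}. The Lax--Milgram lemma is applied to that equation, for a scalar weight and another purpose, in~\cite[Corollary~3.4]{KLMu}. It is well known that a surrogate equivalent to the error gives a weak greedy selection, see~\cite{BCDDPW} and~\cite[Proposition~2.1]{Dahmen}. The passage through a nearby training point appears in~\cite[Section~8]{CD} and in~\cite{LZ,KLM}. For the least-squares description of reduced solutions, see~\cite[Section~3.1]{KLMu} and, in a general setting, \cite[Proposition~2.2]{Zhang}.

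Section~\ref{sec:problem} states and solves the control problem. Section~\ref{sec:greedy} recalls the algorithm and proves the theorem. We compare the two proofs in Section~\ref{sec:comparison} and close with an outlook in Section~\ref{sec:conclusion}. Statements of~\cite{KLM} are numbered as in its arXiv version of July 2023.

\section{The Parametrized Control Problem and its Adjoint}\label{sec:problem}

We first recall the setting of~\cite{KLM}. We then identify the optimal final time adjoint and check that the constants entering the algorithm are finite.

\subsection{Setting and Assumptions}\label{subsec:setting}

Fix real Hilbert spaces $X\neq\{0\}$ and $U$, a time $T>0$, and a nonempty subset $\params$ of a Banach space. For $\mu\in\params$, the task is to minimize
\begin{equation}\label{equ:cost}
    \mathcal{J}_\mu(u)\coloneqq\frac12\big\langle x(T)-x_\mu^T,\,M(x(T)-x_\mu^T)\big\rangle+\frac12\int_0^T\langle u(t),Ru(t)\rangle\,\mathrm{d}t
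\end{equation}
over $u\in G\coloneqq L^2([0,T];U)$, where $\dot x=A_\mu x+B_\mu u$ and $x(0)=x_\mu^0$.

\begin{assumption}[Dependence of the data on the parameter]\label{as:data}
    The set $\params$ is compact. The bounded operators $A_\mu\in\mathcal{L}(X,X)$, $B_\mu\in\mathcal{L}(U,X)$ and the vectors $x_\mu^0,x_\mu^T\in X$ are Lipschitz functions of $\mu\in\params$.
\end{assumption}

\begin{assumption}[Weights]\label{as:weights}
    The operators $M\in\mathcal{L}(X,X)$ and $R\in\mathcal{L}(U,U)$ are self-adjoint, with $M\geq0$ and $R\geq\alpha I$ for some $\alpha>0$.
\end{assumption}

Variation of constants gives $x(T)-x_\mu^T=b_\mu+L_\mu u$, where
\[
    b_\mu\coloneqq e^{A_\mu T}x_\mu^0-x_\mu^T,\qquad L_\mu u\coloneqq\int_0^Te^{A_\mu(T-t)}B_\mu u(t)\,\mathrm{d}t.
\]
The operator $L_\mu\colon G\to X$ is bounded, and $(L_\mu^*q)(t)=B_\mu^*e^{A_\mu^*(T-t)}q$. With $R$ acting pointwise on $G$, the weighted Gramian is
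\begin{equation}\label{equ:gramian}
    \Lambda_\mu^R\coloneqq L_\mu R^{-1}L_\mu^*=\int_0^Te^{A_\mu(T-t)}B_\mu R^{-1}B_\mu^*e^{A_\mu^*(T-t)}\,\mathrm{d}t.
\end{equation}

\begin{assumption}[Positivity]\label{as:positivity}
    For all $\mu\in\params$ and $q\in X$ we have $\langle M\Lambda_\mu^Rq,q\rangle\geq0$.
\end{assumption}

These are the three standing assumptions of~\cite{KLM}, and they are in force from now on. The product $M\Lambda_\mu^R$ need not be self-adjoint.

If $x_\mu^*$ is the optimal state, the optimal adjoint $\varphi_\mu^*$ is the solution of $-\dot\varphi=A_\mu^*\varphi$ with terminal value
\begin{equation}\label{equ:adjoint}
    \varphi_\mu^*(T)=M\big(x_\mu^*(T)-x_\mu^T\big).
\end{equation}
The set to be approximated is $\mathcal{M}\coloneqq\{\varphi_\mu^*(T):\mu\in\params\}$.

\subsection{Solving the Control Problem by Verification}

We use the Lax--Milgram lemma~\cite{LM} in the following form: a bounded operator $S$ on a real Hilbert space with $\langle Sq,q\rangle\geq\norm{q}^2$ for all $q$ is bijective, and $\norm{S^{-1}}\leq1$. By Assumption~\ref{as:positivity} it applies to $S_\mu\coloneqq I+M\Lambda_\mu^R$. We may thus define
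\[
    f_\mu\coloneqq Mb_\mu,\qquad p_\mu\coloneqq S_\mu^{-1}f_\mu,
\]
and the residual of any $q\in X$ satisfies
\begin{equation}\label{equ:residual}
    \eta_\mu(q)\coloneqq\norm{f_\mu-S_\mu q}=\norm{S_\mu(p_\mu-q)}\geq\norm{p_\mu-q}.
\end{equation}

\begin{lemma}[Identification of the final time adjoint]\label{lem:verification}
    For every $\mu\in\params$, the control $-R^{-1}L_\mu^*p_\mu$ is the unique minimizer of $\mathcal{J}_\mu$, and $\varphi_\mu^*(T)=p_\mu$.
\end{lemma}
\begin{proof}
    Drop the index $\mu$ and put $u=-R^{-1}L^*p$. Then $M(b+Lu)=f-M\Lambda^Rp=p$. Hence, for every $v\in G$,
    \[
        \mathcal{J}(u+v)-\mathcal{J}(u)=\langle\underbrace{L^*p+Ru}_{=0},v\rangle_G+\frac12\langle Lv,MLv\rangle+\frac12\langle v,Rv\rangle_G\geq\frac{\alpha}{2}\norm{v}_G^2.
    \]
    So $u$ is the unique minimizer, and~\eqref{equ:adjoint} reads $\varphi^*(T)=M(b+Lu)=p$.
\end{proof}

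\begin{lemma}[Finiteness of the constants]\label{lem:constants}
    The number $C_\Lambda\coloneqq\sup_{\mu\in\params}\norm{S_\mu}$ and the Lipschitz constant $C_{\varphi^*}$ of $\mu\mapsto p_\mu$ are finite.
\end{lemma}
\begin{proof}
    The data are bounded because $\params$ is compact. With $a=\sup_\mu\norm{A_\mu}$ we have $\norm{A_\mu^n-A_\nu^n}\leq na^{n-1}\norm{A_\mu-A_\nu}$ for $n\geq1$, so the exponential series gives
    \[
        \norm{e^{A_\mu t}}\leq e^{aT},\qquad\norm{e^{A_\mu t}-e^{A_\nu t}}\leq Te^{aT}\norm{A_\mu-A_\nu}\qquad\text{for }t\in[0,T].
    \]
    Thus all factors in $b_\mu$ and in the integrand of~\eqref{equ:gramian} are bounded and Lipschitz in $\mu$, uniformly in $t$. Therefore $f_\mu$ and $S_\mu$ are bounded and Lipschitz. Finally, \eqref{equ:residual}, $S_\nu p_\nu=f_\nu$ and $\norm{p_\nu}\leq\norm{f_\nu}$ give
    \[
        \norm{p_\mu-p_\nu}\leq\norm{f_\mu-S_\mu p_\nu}\leq\norm{f_\mu-f_\nu}+\norm{S_\mu-S_\nu}\,\norm{f_\nu}.\qedhere
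    \]
\end{proof}

\section{Reduced Spaces from the Greedy Algorithm}\label{sec:greedy}

Only~\eqref{equ:residual} and the two constants of Lemma~\ref{lem:constants} enter the analysis in this section. Since $C_\Lambda\geq1$, the number
\begin{equation}\label{equ:gamma}
    \gamma\coloneqq\frac{1}{C_{\varphi^*}+C_\Lambda}
\end{equation}
lies in $(0,1]$. For a subspace $Y\subset X$ and a set $Z\subset X$ we write $\dist(Y,Z)\coloneqq\sup_{z\in Z}\inf_{y\in Y}\norm{z-y}$.

\subsection{Greedy Procedure in Least-Squares Form}

Algorithm~\ref{alg:greedy} is the offline procedure of~\cite[Algorithm~1]{KLM}. There, the reduced solution is written in a basis $q_1,\dots,q_k$ of $X^k$, and its coefficient vector $c$ solves $\bar X_\nu^*\bar X_\nu c=\bar X_\nu^*f_\nu$ with $\bar X_\nu=[S_\nu q_1\ \cdots\ S_\nu q_k]$. These are the normal equations for minimizing $\eta_\nu$ over $X^k$, so we state that step as a minimization. The minimizer is unique because $S_\nu$ is injective.

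\begin{algorithm}[H]
    \caption{Greedy construction of the reduced space}\label{alg:greedy}
    \begin{algorithmic}[1]
        \Require Tolerance $\varepsilon>0$
        \State $\delta\gets\gamma\varepsilon$,\quad $X^0\gets\{0\}$
        \State choose a finite set $\train\subset\params$ that has a point within distance $\delta$ of every $\mu\in\params$
        \For{$k=0,1,2,\dots$}
            \State $p_\nu^k\gets\operatorname{argmin}_{q\in X^k}\eta_\nu(q)$ for all $\nu\in\train$
            \State $\rho_k\gets\max_{\nu\in\train}\eta_\nu(p_\nu^k)$, and let $\mu_{k+1}$ be any maximizer
            \If{$\rho_k\leq C_\Lambda\delta$}
                \State \textbf{return} $N\gets k$, the space $X^N$, and the vectors $p_\nu^N$ for $\nu\in\train$
            \EndIf
            \State $X^{k+1}\gets X^k+\operatorname{span}\{p_{\mu_{k+1}}\}$
        \EndFor
    \end{algorithmic}
\end{algorithm}

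A suitable training set exists by compactness. The threshold $C_\Lambda\delta$ is the number called $\tilde\varepsilon$ in~\cite{KLM}.

\subsection{Error Analysis by a Single Estimate}

As in~\cite{KLM}, the procedure is called a \emph{weak greedy algorithm} with constant $\gamma$ if each added vector is at a distance of at least $\gamma\dist(X^k,\mathcal{M})$ from the current space $X^k$. The next statement is~\cite[Theorem~5]{KLM}, supplemented by an explicit approximant.

\begin{theorem}[Weak greedy property and final accuracy]\label{thm:main}
    Let Assumptions~\ref{as:data}--\ref{as:positivity} hold and let $\varepsilon>0$. Algorithm~\ref{alg:greedy} stops with $N\leq\lvert\train\rvert$ and is a weak greedy algorithm with the constant~\eqref{equ:gamma}, that is,
    \begin{equation}\label{equ:weak-greedy}
        \dist\big(X^k,\{\varphi_{\mu_{k+1}}^*(T)\}\big)\geq\gamma\,\dist(X^k,\mathcal{M})\qquad\text{for }0\leq k<N.
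    \end{equation}
    Moreover, for every $\mu\in\params$ and any $\nu\in\train$ with $\norm{\mu-\nu}\leq\delta$,
    \begin{equation}\label{equ:accuracy}
        \dist\big(X^N,\{\varphi_\mu^*(T)\}\big)\leq\norm{\varphi_\mu^*(T)-p_\nu^N}\leq\varepsilon.
    \end{equation}
\end{theorem}
\begin{proof}
    Recall that $\varphi_\mu^*(T)=p_\mu$. At step $k$, put $r=\delta$ if the algorithm stops and $r=\dist(X^k,\{p_{\mu_{k+1}}\})$ if it continues. In both cases $\delta\leq r$ and $\rho_k\leq C_\Lambda r$. In the first case this is the stopping test, and in the second it follows from
    \begin{equation}\label{equ:continue}
        C_\Lambda\delta<\rho_k=\min_{q\in X^k}\norm{S_{\mu_{k+1}}(p_{\mu_{k+1}}-q)}\leq C_\Lambda r.
    \end{equation}
    Given $\mu\in\params$, take any $\nu\in\train$ with $\norm{\mu-\nu}\leq\delta$. By the triangle inequality and~\eqref{equ:residual},
    \begin{equation}\label{equ:key}
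        \norm{p_\mu-p_\nu^k}\leq\norm{p_\mu-p_\nu}+\eta_\nu(p_\nu^k)\leq C_{\varphi^*}\delta+\rho_k\leq r/\gamma.
    \end{equation}
    Since $p_\nu^k\in X^k$, this gives~\eqref{equ:weak-greedy} if the algorithm continues and~\eqref{equ:accuracy} if it stops. Finally, \eqref{equ:continue} forces $p_{\mu_{k+1}}\notin X^k$. No training parameter is therefore used twice to enlarge the space, and $N\leq\lvert\train\rvert$.
\end{proof}

The proof is now complete. The following remarks record two by-products.

\begin{remark}[A certified nearest neighbor surrogate]\label{rem:neighbor}
    The coefficients of the vectors $p_\nu^N$ are the training data for the learning methods of~\cite[Section~4]{KLM}. By~\eqref{equ:accuracy}, returning the stored vector of a nearest training parameter gives an error of at most $\varepsilon$. For comparison, the a priori bound in~\cite[Section~3.4]{KLM} for the online least-squares solution is $C_\Lambda\varepsilon$. Both bounds require a training set as fine as Algorithm~\ref{alg:greedy} prescribes.
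\end{remark}

\begin{remark}[Sharpness of the constants]\label{rem:sharp}
    Fix $\ell,\varepsilon>0$ and $C,s\geq1$, and put $\delta=\varepsilon/(\ell+C)$. Take $X=U=\mathbb{R}$, $T=M=R=1$, $A_\mu=0$ and $x_\mu^T=0$, so that $S_\mu=1+B_\mu^2$ and $f_\mu=x_\mu^0$. On $\params=\{0,\delta,D\}$ let
    \[
        (B_0,B_\delta,B_D)=(0,\,0,\,\sqrt{C-1}),\qquad(x_0^0,x_\delta^0,x_D^0)=(\varepsilon,\,C\delta,\,sC\delta).
    \]
    Then $(p_0,p_\delta,p_D)=(\varepsilon,C\delta,s\delta)$ and $C_\Lambda=C$. Since $p_0-p_\delta=\ell\delta$, we have $C_{\varphi^*}=\ell$ for large $D$. The training set $\{\delta,D\}$ is then admissible and gives $\rho_0=sC\delta$.

    For $s=1$ the algorithm stops with $N=0$, and the error at $\mu=0$ is exactly $\varepsilon$. For $s>1$ it selects $\mu_1=D$, and
    \[
        \dist(X^0,\{p_D\})=s\gamma\varepsilon\leq s\gamma\,\dist(X^0,\mathcal{M}).
    \]
    Letting $s\downarrow1$ shows that $\gamma$ in~\eqref{equ:weak-greedy} cannot be replaced by a larger constant depending only on $C_{\varphi^*}$ and $C_\Lambda$.
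\end{remark}

\section{Comparison of the Proofs}\label{sec:comparison}

No result of~\cite{KLM} was used above. Table~\ref{tab:comparison} lists the steps on which the original theorem rests and what takes their place.

\begin{table}[ht]
    \centering
    \begin{tabular}{p{0.52\textwidth}p{0.38\textwidth}}
        \toprule
        Step in~\cite{KLM} & Counterpart here \\
        \midrule
        Existence of a minimizer by convex analysis (Section~2.1); optimality system by a Hamiltonian, a first variation and integration by parts (Theorem~1, Appendix~A); elimination of the state (Lemma~1)
        & The Lax--Milgram lemma and one expanded square (Lemma~\ref{lem:verification}) \\
        \addlinespace
        Error estimator for a vector (Theorem~2)
        & The bound $\norm{S_\mu^{-1}}\leq1$, from the same use of the Lax--Milgram lemma \\
        \addlinespace
        Error estimator for a space, by orthogonal projections onto $X^k$ and $S_\mu X^k$ (Theorem~3)
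        & The last inequality in~\eqref{equ:continue}; the lower bound is not needed separately \\
        \addlinespace
        One chain of estimates for each assertion (Theorem~5)
        & The estimate~\eqref{equ:key} \\
        \addlinespace
        Lipschitz continuity of the adjoint, justified briefly through operator inversion (Section~3.2)
        & Proved in full from~\eqref{equ:residual} (Lemma~\ref{lem:constants}) \\
        \bottomrule
    \end{tabular}
    \caption{Steps of the original proof and their counterparts.}
    \label{tab:comparison}
\end{table}

The largest saving is in the first row: a candidate is verified, so necessary conditions never have to be derived. This verification uses Assumption~\ref{as:positivity}, which~\cite[Theorem~1]{KLM} does not need. The greedy theorem assumes it anyway, so no generality is lost. In the greedy step, the triangle inequality through a training point is the same as in~\cite{KLM}. The gain there comes from working with the vector $p_\nu^k$ in place of projections, and from the choice of $r$, which handles stopping and continuing together.

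\section{Conclusion and Outlook}\label{sec:conclusion}

Under its original assumptions, the weak greedy theorem of Kleikamp, Lazar and Molinari follows from the coercivity of $I+M\Lambda_\mu^R$, the Lipschitz dependence of the data and one triangle inequality. The argument keeps the original constants, which are sharp, and exhibits an approximant that the offline phase has already computed.

The dynamics entered only through the formula $x(T)-x_\mu^T=b_\mu+L_\mu u$ and the first half of the proof of Lemma~\ref{lem:constants}. Theorem~\ref{thm:main} therefore holds for any linear system with such a representation, provided that $\params$ is compact, $b_\mu\in X$ and $L_\mu\in\mathcal{L}(G,X)$ are Lipschitz in $\mu$, and Assumptions~\ref{as:weights} and~\ref{as:positivity} hold with $\Lambda_\mu^R=L_\mu R^{-1}L_\mu^*$. For unbounded generators, as in~\cite{KLMu}, this Lipschitz dependence has to be checked for the equation at hand.

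\end{document}
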